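\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dh}{\Delta_{\mathrm{hex}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Room to relax: the hexagonal threshold for $k$-median recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far apart $k$ clusters must be for the $k$-median linear program to recover them exactly. Each cluster consists of $n$ samples from a rotationally symmetric distribution on a unit ball in $\RR^m$, $m\ge2$. Awasthi et al.\ claimed that any center separation $\Delta>2$ suffices. Del Pia and Ma gave a counterexample at $\Delta=2.2$, proved recovery for $\Delta>3.29$, and asked for the correct constant. We show that it lies between $2.89$ and $2.90$. If centers may also be opened away from the data, or if finitely many outliers are present, we determine the threshold exactly. It is $\Dh=2.9258\ldots$, the root of an explicit equation, and the extremal configuration is the hexagonal lattice. Our lower bounds hold for the $k$-median objective itself, so no stronger relaxation can avoid them. The plane is the worst case: for $m\ge3$, separation $2\sqrt2$ suffices for every $k$.
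\end{abstract}

\maketitle

\section{Introduction}

A convex relaxation of a clustering problem sometimes has an integral optimum. It then returns a clustering together with a proof that the clustering is optimal. A standard way to measure this phenomenon is to plant $k$ clusters in disjoint unit balls and ask how large the distance $\Delta$ between the ball centers must be for the relaxation to find them. The interesting range is $2<\Delta<4$. Below it the balls overlap, and above it the clusters can be read off by thresholding distances.

Recovery can fail in this range for two reasons. The relaxation may be too weak, or the objective may prefer another clustering. A better relaxation helps only in the first case. In this paper we locate the threshold of the $k$-median linear program (LP) and show that it is set almost entirely by the objective.

\subsection{The $k$-median problem and the ball model}

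Let $P\subset\RR^m$ be a finite set of points and $F\supseteq P$ a finite set of \emph{sites}. The $k$-median problem asks for $k$ sites that minimize the total Euclidean distance from the points to their nearest chosen site. Its LP relaxation is
\begin{equation}\label{LP}
\min_{x,y\ge0}\ \sum_{p\in F,\,q\in P}|p-q|\,x_{pq}
\quad\text{subject to}\quad
\sum_{p\in F}x_{pq}=1,\qquad x_{pq}\le y_p,\qquad \sum_{p\in F}y_p=k .
\end{equation}

Fix centers $c_1,\dots,c_k\in\RR^m$ with \emph{separation} $\Delta=\min_{i\ne j}|c_i-c_j|>2$. Call a probability measure $\mu$ on the unit ball \emph{admissible} if it has a density, is rotationally symmetric, and gives positive mass to every neighborhood of $0$. The planted cluster $A_i$ consists of $n$ independent samples from the translate of $\mu$ by $c_i$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$, all else being fixed. We consider two models.

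\begin{itemize}
\item In the \emph{standard model}, which is that of \cite{ABC}, we have $F=P=A_1\cup\dots\cup A_k$.
\item In the \emph{augmented model}, $P$ also contains a fixed finite set $S$ of outliers, possibly empty, each with a unique nearest center. The site set is any finite $F\supseteq P$, and may be chosen after seeing the sample.
\end{itemize}

Since $F$ is arbitrary, the augmented model covers the version of $k$-median in which centers may be placed anywhere in $\RR^m$.

Let $S_i$ be the set of outliers nearest to $c_i$, and put $P_i=A_i\cup S_i$. A \emph{median} of $P_i$ is a minimizer over $F$ of $f_i(z)=\sum_{q\in P_i}|q-z|$. A \emph{planted solution} opens one median of each $P_i$ and assigns $P_i$ to it.

\begin{definition}
The LP \emph{recovers the clusters} if the planted solutions are optimal for \eqref{LP} and every optimal solution assigns each $P_i$ only to medians of $P_i$. The \emph{objective fails} if no optimal integral solution splits $A_1\cup\dots\cup A_k$ into the parts $A_1,\dots,A_k$.
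\end{definition}

When medians are unique, recovery says that the planted solution is the only optimum of the LP. In the standard model the median of a cluster is almost surely unique for $n\ge3$ \cite[Lemma 1]{DM}. When the objective fails, a planted solution is not optimal for any relaxation of $k$-median.

\subsection{Prior work}

Nellore and Ward \cite{NW} introduced the ball model and proved recovery at separation $3.75$ for the LP with squared distances. Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward \cite[Theorem 7]{ABC} stated that \eqref{LP} succeeds in the standard model for every admissible $\mu$ and every $\Delta>2$.

The closest work to ours is by Del Pia and Ma \cite{DM}. They showed that this recovery claim is false, using seven discs at separation $2.2$ with most of their mass near the boundary. They proved recovery for $\Delta>3.29$, for $\Delta>2+O(\sqrt{k\log m/m})$, and for $\Delta>2$ when the density decreases with the radius. Their Question~1 asks for the least separation that guarantees recovery.

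For relaxations of $k$-means in the same model, see \cite{IMPV,LLLSW,DK}. Iguchi, Mixon, Peterson and Villar \cite{IMPV} obtained a lower bound on the line by showing that the $k$-means objective itself fails. Our lower bounds are of the same kind.

\subsection{Our contribution}

Our first result answers the question of Del Pia and Ma to within $0.01$.

\begin{theorem}\label{thm:std}
In the standard model, let $m\ge2$, let $k$ be arbitrary and let $\mu$ be admissible. If $\Delta\ge2.9$, the LP recovers the clusters with high probability. On the other hand, there is a planar instance with $\Delta=2.89$ on which the objective fails with high probability.
\end{theorem}

In the augmented model the two bounds meet. Write $\ell(t,\theta)=\sqrt{1+t^2-2t\cos\theta}$, which increases with $t$ for $t\ge1$. Let $\tau$ be the unique root in $(1,\infty)$ of
\begin{equation}\label{tau}
\frac3\pi\int_0^{\pi/3}\ell(\tau,\theta)\,d\theta=1,
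\qquad\text{and put}\qquad \Dh=\sqrt3\,\tau=2.9258\ldots
\end{equation}

\begin{theorem}\label{thm:aug}
In the augmented model, let $m\ge2$, let $k$ be arbitrary and let $\mu$ be admissible. If $\Delta>\Dh$, then with high probability the LP recovers the clusters for all $F$ simultaneously. For every $\Delta\in(2,\Dh)$ there is a planar instance with separation $\Delta$ on which the objective fails with high probability. Either $k$ extra sites or $k$ outliers are enough to cause this failure.
\end{theorem}

Thus, in the augmented model, no relaxation of $k$-median has a better worst-case threshold than the basic LP. Even solving the integer program gains nothing. In the standard model it gains at most $0.01$. Both constants are specific to the plane.

\begin{theorem}\label{thm:high}
If $m\ge3$ and $\Delta\ge2\sqrt2$, the LP recovers the clusters with high probability in both models, for every $k$ and every admissible $\mu$. In $\RR^3$ there is an instance of the standard model with $\Delta=2.2$ on which the objective fails with high probability.
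\end{theorem}

\begin{remark}
The recovery proofs use only two properties of the sample: the directions from the centers are independent and uniform, and each cluster has a point at distance $o(1)$ from its center. Subject to this, the radii in $(0,1]$ may be chosen by an adversary.
\end{remark}

The proofs rest on a dual certificate whose constraints can only become harder to meet when points are pushed out to the boundary of their ball. This reduces recovery for every $\mu$ to one inequality about unit spheres (Section~\ref{sec:cert}). We prove that inequality in Sections~\ref{sec:plane} and~\ref{sec:high}, and give the examples in Section~\ref{sec:lower}. The planar proof uses the numerical values of a short list of explicit one-dimensional integrals. These are recorded in \eqref{const} and Appendix~\ref{app}. They were obtained by series expansion and quadrature, not by interval arithmetic.

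\subsection{Why the hexagonal lattice?}

Put a unit circle around each point of a hexagonal lattice of spacing $\Delta$. Serving each circle from its center costs $1$ per point. Now move the sites to the centroids of alternate lattice triangles. There is still one site per circle, but each circle can use three of them, one for each arc of $120^\circ$. The cost per point becomes the left side of \eqref{tau}, with $\Delta/\sqrt3$ in place of $\tau$. This beats the planted solution when $\Delta<\Dh$. The main work is to show that no other arrangement of balls, and no fractional solution, does so at a larger separation.

\section{Integrality from an inequality for spheres}\label{sec:cert}

Let $U$ be uniform on the unit sphere of $\RR^m$. For $1<a<\Delta-1$ define
\[
\Phi_a(z)=\sum_{j=1}^k\EE\,\big(a-|c_j+U-z|\big)_+ .
\]
Note that $\Phi_a(c_i)=a-1$ for every $i$.

\begin{proposition}\label{prop}
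Let $m\ge2$. Let $Z$ be the union of the closed unit balls around the centers in the standard model, and $Z=\RR^m$ in the augmented model. Suppose that for some $a\in(1,\Delta-1)$,
\begin{equation}\label{key}
\Phi_a(z)<a-1\qquad\text{for all }z\in Z\setminus\{c_1,\dots,c_k\}.
\end{equation}
Then for every admissible $\mu$, with high probability the LP recovers the clusters for all finite $F$ with $P\subseteq F\subset Z$.
\end{proposition}

The argument through a contribution function follows \cite{ABC,DM}, where the dual variables are constant on each cluster. We instead give each point its own distance to the median plus a constant. Certificates of this shape go back to \cite{NW}.

\begin{proof}
For $q\in A_i$ let $\hat q=c_i+(q-c_i)/|q-c_i|$. These points are independent and uniform on their spheres. Since $|\hat q-q|=1-|q-c_i|$,
\begin{equation}\label{radial}
|q-z|-|q-c_i|\ \ge\ |\hat q-z|-1\qquad\text{for all }z .
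\end{equation}
All averages below are of uniformly Lipschitz functions of $z$, so the law of large numbers applies uniformly on compact sets.

\emph{Step 1: the medians converge to the centers.} Fix $\eta>0$. For $|v|=\eta$ the number $\kappa=\EE|U-v|-1$ is positive, because $|U-v|+|U+v|>2$ unless $U$ is parallel to $v$. By \eqref{radial}, with high probability $f_i(z)\ge f_i(c_i)+\kappa n/2$ whenever $|z-c_i|=\eta$. By convexity the same holds for $|z-c_i|\ge\eta$. With high probability $A_i$ also has a point within $\kappa/4$ of $c_i$, and there $f_i\le f_i(c_i)+(n+|S|)\kappa/4$. Hence, whatever $F$ is, all medians of $P_i$ lie within $\eta$ of $c_i$.

\emph{Step 2: the certificate.} Put $w=a-1$. Fix $\eta$ so small that $3\eta<w$, that $a+2\eta<\Delta-1$, and that each outlier is closer to its nearest center than to any other by more than $5\eta$. Choose a median $p_i$ of each $P_i$. For $q\in P_i$ set
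\[
\alpha_q=|q-p_i|+w_q,\qquad
w_q=\begin{cases}w-3\eta|S_i|/n,&q\in A_i,\\ 3\eta,&q\in S_i.\end{cases}
\]
Then $\sum_{q\in P_i}w_q=nw$, and $w_q>2\eta$ for large $n$. Let $C(z)=\sum_{q\in P}(\alpha_q-|q-z|)_+$.

Suppose $|z-c_i|\le\eta$. By the choice of $\eta$, we have $\alpha_q>|q-z|$ for $q\in P_i$ and $\alpha_q<|q-z|$ for $q\notin P_i$. Therefore
\[
C(z)=nw+f_i(p_i)-f_i(z).
\]
For $z\in F$ this is at most $nw$, with equality only at medians of $P_i$.

For arbitrary $z$, inequality \eqref{radial} and Step 1 give
\[
\frac{C(z)}n\le\frac1n\sum_j\sum_{q\in A_j}(a-|\hat q-z|)_+ +\sum_j|p_j-c_j|+O(1/n)=\Phi_a(z)+o(1)
\]
in probability, uniformly in $z$ and $F$. The function $\Phi_a$ is continuous with compact support. By \eqref{key}, its supremum over the points of $Z$ at distance at least $\eta$ from all centers is less than $w$. So with high probability $C(z)<nw$ at all those points.

\emph{Step 3: optimality.} We have $|p-q|\ge\alpha_q-(\alpha_q-|p-q|)_+$, so every feasible $(x,y)$ satisfies
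\[
\sum_{p,q}|p-q|\,x_{pq}\ \ge\ \sum_q\alpha_q-\sum_py_pC(p)\ \ge\ \sum_q\alpha_q-knw=\sum_if_i(p_i).
\]
The right side is the planted cost. Equality forces $y$ to be supported on medians, and forces $x_{pq}=0$ when $\alpha_q<|p-q|$. Thus each $P_i$ is assigned only to its own medians.
\end{proof}

\section{Integrality in the plane}\label{sec:plane}

We choose $a$ to be the distance from a site in the hexagonal solution to the ends of its arcs at the critical spacing. To five decimals,
\begin{equation}\label{const}
\begin{gathered}
\tau=1.68922,\qquad \sigma:=\tau^2=2.85346,\qquad a:=\ell(\tau,\pi/3)=1.47114,\\
R:=1+a,\qquad \Omega:=\pi(a-1)=1.48012 .
\end{gathered}
\end{equation}
Define
\[
g(t)=\int_0^\pi(a-\ell(t,\theta))_+\,d\theta,\qquad G(s)=g(\sqrt s).
\]
Then $\pi\Phi_a(z)=\sum_jg(|z-c_j|)$, so we must compare this sum with $\Omega$. By \eqref{tau},
\[
g(0)=\Omega=3g(\tau).
\]
Let $\beta=-G'(\sigma)=0.27207$ and $\gamma=\beta/(2\sigma)=0.04767$. Define $D$ by
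\begin{equation}\label{defD}
G(\sigma+x)=\Omega/3-\beta x+\gamma x^2+D(x).
\end{equation}
The following estimates in one variable are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] $g$ is strictly decreasing on $[0,R]$ and zero on $[R,\infty)$. Also $g(0.42)<\Omega-0.138$.
\item[(ii)] $g(t)\le L(t):=1.1417+0.768(1-t)$ for $3/4\le t\le1$.
\item[(iii)] $G(s)\le Q(s):=0.0378\,(6.5-s)^2$ for $s\ge3.61$.
\item[(iv)] $D(x)\le0$ for $1-\sigma\le x\le0$, and $D(x)\le\min\{-0.0045x^2,\ 0.0057-0.0098x^2\}$ for $x\ge0$.
\item[(v)] $g(t)\le0.8(R-t)$ on $[1,R]$, and $g(t)\le0.55(R-t)$ on $[2,R]$.
\end{enumerate}
\end{lemma}

Call a center \emph{active} at $z$ if its distance from $z$ is less than $R$. Only active centers contribute to $\Phi_a(z)$. The next two lemmas deal with three and with four active centers.

\begin{lemma}\label{lem:three}
Suppose the separation is at least $\Delta_0$ and at most three centers are active at $z$. Let $v_0,v_1,v_2$ be the vertices of an equilateral triangle of side $\Delta_0$, and match the active centers to distinct vertices. Then there is a point $z'$ in the triangle whose distance to each matched vertex is at most the distance from $z$ to the corresponding center. In particular, $\pi\Phi_a(z)\le\sum_ig(|z'-v_i|)$.
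\end{lemma}

\begin{proof}
Kirszbraun's theorem \cite{K} states that a $1$-Lipschitz map from a subset of $\RR^2$ to $\RR^2$ extends to a $1$-Lipschitz map on $\RR^2$. Apply it to the matching, and project the image of $z$ onto the triangle. The last claim follows because $g$ is nonnegative and nonincreasing.
\end{proof}

\begin{lemma}\label{lem:four}
Suppose the separation is at least $\Delta_0\ge2.9$ and four centers are active at $z$, at distances $t_0,\dots,t_3$. Then
\[
\sum_{i=0}^3(R-t_i)\le2R-2\sqrt{\Delta_0^2-R^2}.
\]
The right side is less than $1.91$ for $\Delta_0=2.9$ and less than $1.81$ for $\Delta_0=\Dh$.
\end{lemma}

\begin{proof}
If one center lay in the convex hull of the other three, two of those would subtend at least $120^\circ$ at it. They would then be at least $\sqrt3\Delta_0>2R$ apart, which is impossible. So the four centers form a convex quadrilateral.

Two adjacent angles satisfy $\omega_1+\omega_2\ge\pi$, whence $\cos\omega_1+\cos\omega_2\le0$. The diagonals opposite these angles satisfy $d_i^2\ge2\Delta_0^2(1-\cos\omega_i)$. Hence $d_1^2+d_2^2\ge4\Delta_0^2$. Since $d_1,d_2\le2R$, it follows that $d_1+d_2\ge2R+2\sqrt{\Delta_0^2-R^2}$. Finally, $\sum t_i\ge d_1+d_2$.
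\end{proof}

We first treat sites inside the balls.

\begin{proposition}\label{prop:inside}
If $m=2$, $\Delta\ge2.9$ and $0<|z-c_i|\le1$ for some $i$, then $\pi\Phi_a(z)<\Omega$.
\end{proposition}

\begin{proof}
Put $r=|z-c_i|$, and call the other active centers \emph{neighbors}. Since $R^2+1<2.9^2$, each neighbor $c$ has $\langle c-z,z-c_i\rangle>0$. Since $R<2.9$, any two neighbors subtend more than $60^\circ$ at $z$. So there are at most three neighbors. If there are none, $\pi\Phi_a(z)=g(r)<\Omega$.

\emph{Three neighbors.} By Lemma~\ref{lem:four}, their distances $t_j$ satisfy $\sum(R-t_j)\le r-0.56$. Thus $r\ge0.56$ and all $t_j>2$. By Lemma~\ref{lem:g}(v) the neighbors contribute at most $0.55(r-0.56)$. For $r\le3/4$ the total is at most $\Omega-0.138+0.105$. For $r\ge3/4$ it is at most $L(r)+0.55(r-0.56)<1.44$. Both are less than $\Omega$.

\emph{One or two neighbors.} Apply Lemma~\ref{lem:three} with $\Delta_0=2.9$, matching $c_i$ to $v_0$. Put $\rho=|z'-v_0|$. Then $\rho\le1$. Since $z'$ is within $R$ of another vertex, $\rho>2.9-R>0.42$. Let $\psi\in[0,30^\circ]$ be the angle between $z'-v_0$ and the bisector at $v_0$. The squared distances from $z'$ to the other two vertices are
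\[
s_\pm=8.41+\rho^2-2.9\rho\,(\sqrt3\cos\psi\pm\sin\psi)\ \ge\ 3.61 .
\]
The sum $Q(s_+)+Q(s_-)$ is a convex quadratic in $\cos\psi$, so it is largest at $\psi=0$ or $\psi=30^\circ$. Writing $Q_b(\rho)=Q(8.41+\rho^2-b\rho)$, we get
\[
G(s_+)+G(s_-)\le N(\rho):=\max\{2Q_{2.9\sqrt3}(\rho),\ Q_{5.8}(\rho)+Q_{2.9}(\rho)\}.
\]
Direct substitution gives $N(3/4)<0.1367$ and $N(1)<0.3376$.

Suppose $\rho\le3/4$. Moving $z'$ directly away from $v_0$ to distance $3/4$ decreases both $s_\pm$. So the total is at most $g(0.42)+N(3/4)<\Omega$.

Suppose $\rho\in[3/4,1]$. The second derivative of $Q_b$ is a positive multiple of $(b-2\rho)^2-2u$, where $u=b\rho-\rho^2-1.91\le2.89$. This is positive for the two values $b>5$, and also for $b=2.9$, where $u<0$. Hence $L+N$ is convex on $[3/4,1]$. Its values at the endpoints are less than $1.4704$ and $1.4793$, and both are less than $\Omega$.
\end{proof}

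The next inequality is sharp. At separation $\Dh$, equality holds both at the centers and at the centroid of any equilateral triangle of centers with side $\Dh$.

\begin{proposition}\label{prop:all}
If $m=2$ and $\Delta\ge\Dh$, then $\pi\Phi_a(z)\le\Omega$ for all $z\in\RR^2$. If $\Delta>\Dh$, equality holds only at the centers.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:inside} we may assume that $z$ is at distance more than $1$ from every center. Among five active centers, two would subtend at most $72^\circ$ at $z$, and would be at most $2R\sin36^\circ<2.91$ apart. So at most four are active. If four are, Lemmas~\ref{lem:four} and~\ref{lem:g}(v) give $\pi\Phi_a(z)\le0.8\cdot1.81<\Omega$.

Otherwise apply Lemma~\ref{lem:three} with $\Delta_0=\Dh$. Place the centroid of the triangle at the origin, so that $|v_i|=\tau$. By Proposition~\ref{prop:inside}, applied to the three vertices, we may assume $|z'-v_i|>1$ for all $i$. Then $z'$ lies in the hexagon left after cutting off the three corner triangles of side $1$. The vertices of this hexagon have squared norm $\sigma+1-\Dh<1$. Hence $r:=|z'|<1$.

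Put $x_i=|z'-v_i|^2-\sigma=r^2-2\langle z',v_i\rangle$. Then
\begin{equation}\label{moments}
\sum_i x_i=3r^2,\qquad \sum_i x_i^2=3r^4+6\sigma r^2 .
\end{equation}
Because $\beta=2\sigma\gamma$, the terms in $r^2$ cancel when we sum \eqref{defD}:
\[
\sum_ig(|z'-v_i|)=\Omega+3\gamma r^4+\sum_iD(x_i).
\]
Label the vertices so that $z'$ lies at angle $\vartheta\in[0,60^\circ]$ from $v_0$, on the side of $v_1$. Then
\[
x_0=r(r-2\tau\cos\vartheta)\le0,\quad
x_1=r\big(r+2\tau\cos(60^\circ+\vartheta)\big),\quad
x_2=r\big(r+2\tau\cos(60^\circ-\vartheta)\big)\ge0 .
\]
Let $X=\sum_i(x_i)_+^2$. We have $3\gamma<0.1431$, and at most two of the $x_i$ are positive. By Lemma~\ref{lem:g}(iv) it therefore suffices to show
\begin{equation}\label{goal}
\max\{0.0045X,\ 0.0098X-0.0114\}\ge0.1431\,r^4 .
\end{equation}

We use two lower bounds on $X$. The first is
\begin{equation}\label{X1}
X\ge2r^2(r+\tau)^2 .
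\end{equation}
For $\vartheta\le30^\circ$ it holds because $x_1\ge0$ and
\[
x_1^2+x_2^2=2r^2(r+\tau)^2+4r^2\tau(1-\cos\vartheta)\big(\tau(1+\cos\vartheta)-r\big).
\]
For $\vartheta\ge30^\circ$ it holds because $x_2\ge r(r+\sqrt3\tau)\ge\sqrt2\,r(r+\tau)$. The second bound is
\begin{equation}\label{X2}
X\ge3r^4+6\sigma r^2-(\sigma-1)^2\ge3r^4+17.12r^2-3.44 .
\end{equation}
By \eqref{moments}, this says that the squares of the negative $x_i$ sum to at most $(\sigma-1)^2$. If only $x_0$ is negative, use $x_0>1-\sigma$. If $x_1$ is negative too, use $x_0+x_1\ge\Dh^2/2-2\sigma=-\sigma/2>1-\sigma$.

Now \eqref{goal} follows in three ranges.
\begin{itemize}
\item For $r\le0.56$ we have $r+\tau\ge4r$, so \eqref{X1} gives $0.0045X\ge0.144r^4$.
\item For $0.56\le r\le0.6$, \eqref{X1} gives $X>3.17$. So $0.0098X-0.0114>0.019>0.1431\cdot0.6^4$.
\item For $0.6\le r\le1$, by \eqref{X2} it is enough that $0.1677r^2-0.0452-0.1137r^4\ge0$. This expression is concave in $r^2$ and is positive at $r^2=0.36$ and at $r^2=1$.
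\end{itemize}

Finally, let $\Delta>\Dh$ and suppose $z$ is not a center. Shrink the configuration toward $z$ by the factor $\Dh/\Delta$. By Lemma~\ref{lem:g}(i), this strictly increases $\Phi_a(z)$ unless $\Phi_a(z)=0$. In either case $\pi\Phi_a(z)<\Omega$ for the original configuration.
\end{proof}

Propositions~\ref{prop}, \ref{prop:inside} and~\ref{prop:all} prove the recovery statements of Theorems~\ref{thm:std} and~\ref{thm:aug} for $m=2$.

\section{Integrality in higher dimensions}\label{sec:high}

The next proposition, together with Proposition~\ref{prop}, proves the recovery statements of all three theorems for $m\ge3$.

\begin{proposition}
If $m\ge3$ and $\Delta\ge2\sqrt2$, then $\Phi_{\sqrt2}(z)<\sqrt2-1$ whenever $z$ is not a center.
\end{proposition}

\begin{proof}
Let $Y=z-U$. The events $E_j=\{|Y-c_j|<\sqrt2\}$ are disjoint. Hence
\[
\Phi_{\sqrt2}(z)=\sqrt2-\EE H,\qquad H=\min\{\sqrt2,\ \min_j|Y-c_j|\},
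\]
and we must show $\EE H>1$.

Suppose $|z-c_j|=1+u$ with $0\le u<\sqrt2$. On $E_j$ the angle $\theta$ between $Y-z$ and $c_j-z$ is less than $\pi/2$, so $\Pr(E_j)\le1/2$. Given $E_j$, the distance $r=|Y-c_j|$ has density proportional to $r\sin^{m-3}\theta$ on $[u,\sqrt2]$. The factor $\sin^{m-3}\theta$ is nondecreasing in $r$, so removing it cannot increase the mean. Thus
\[
\EE[H\mid E_j]\ge b(u):=\frac23\Big(\sqrt2+\frac{u^2}{\sqrt2+u}\Big).
\]
The function $b$ is increasing and convex, with $b(\sqrt2)=\sqrt2$ and $b(\sqrt2-1)>1.005$. If $u\ge\sqrt2$ then $E_j$ is empty, and outside all the $E_j$ we have $H=\sqrt2$.

Let $c_1$ be a center nearest to $z$, at distance $t>0$. All other centers are at distance at least $2\sqrt2-t$. If $t\ge\sqrt2$, then $\EE H\ge b(\sqrt2-1)>1$. If $1\le t<\sqrt2$, then $\Pr(E_1)\le1/2$ gives
\[
\EE H\ge\tfrac12b(t-1)+\tfrac12b(2\sqrt2-1-t)\ge b(\sqrt2-1)>1 .
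\]

It remains to treat $t<1$. Put $b_0=1.2<b(0.958)$ if $t\le0.87$, and $b_0=1.146<b(0.828)$ otherwise. The conditional mean of $H$ outside $E_1$ is at least $b_0$. Therefore
\[
\EE H\ge\EE\min\Big\{b_0,\sqrt{1+t^2-2tU_1}\Big\}.
\]
The integrand is concave in the coordinate $U_1$. This coordinate is the product of $|(U_1,U_2,U_3)|\le1$ and an independent uniform variable on $[-1,1]$. So the expectation is smallest when $m=3$. In that case the square root has density $r/(2t)$ on $[1-t,1+t]$. The expectation equals $1+t^2/3>1$ if $t\le b_0-1$, and otherwise equals
\[
b_0-\frac{(b_0-u)^2(b_0+2u)}{12t},\qquad u=1-t .
\]
For $t>0.87$ this is at least $1.146-1.146^3/10.44>1$. For $0.2<t\le0.87$ it exceeds $1$ exactly when $0.672-2.4u+3.6u^2-2u^3>0$. This cubic is decreasing and is positive at $u=0.8$.
\end{proof}

\section{Below the threshold, every relaxation fails}\label{sec:lower}

Our examples use distributions concentrated near the sphere, as in \cite{DM}. The competing solution translates all $k$ sites by the same vector.

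\begin{lemma}\label{lem:shift}
Let $\Lambda\subset\RR^m$ be a lattice, not necessarily of full rank, with minimum distance $\Delta>2$. Suppose that $J:=\EE\dist(U,\Lambda+v)<1$ for some $v\in\RR^m$. Then there are centers $c_1,\dots,c_k\in\Lambda$ with separation $\Delta$, an admissible $\mu$ and an $\varepsilon>0$ such that the following holds with high probability. Any points $s_1,\dots,s_k$ with $|s_i-c_i-v|\le\varepsilon$ satisfy
\[
\sum_i\sum_{q\in A_i}\min_j|q-s_j|\ <\ \sum_i\min_{z\in\RR^m}\sum_{q\in A_i}|q-z| .
\]
If $|v|\le1$, the objective fails with high probability in the standard model.
\end{lemma}

\begin{proof}
Put $\varepsilon=(1-J)/8$. Let $\mu$ have density proportional to $|x|^M$ on the unit ball, with $M$ so large that $\int|x|\,d\mu\ge1-\varepsilon$. By symmetry, $\int|x-z|\,d\mu\ge\int|x|\,d\mu$ for all $z$. Each minimum on the right is attained in the corresponding ball. So by the uniform law of large numbers, the right side is at least $kn(1-2\varepsilon)$ with high probability.

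Take as centers the lattice points whose coordinates in a fixed basis lie in a large box. Call a center \emph{interior} if every lattice point within $2+2|v|$ of it is a center. If $c_i$ is interior and $q\in A_i$, the point of $\Lambda+v$ nearest to $\hat q$ is one of the $c_j+v$. Hence $\EE\min_j|q-c_j-v|\le J+\varepsilon$. For the other clusters this distance is at most $1+|v|$. Their proportion tends to $0$ as the box grows, so we can make them add at most $\varepsilon$ to the average.

Sampling error adds at most $\varepsilon$ with high probability, and replacing $c_j+v$ by $s_j$ adds at most $\varepsilon$. The left side is therefore at most $kn(J+4\varepsilon)=kn(1-4\varepsilon)$.

If $|v|\le1$, then with high probability each $A_i$ has a point within $\varepsilon$ of $c_i+v$, and we take these as the $s_i$.
\end{proof}

In the next two proofs $\Lambda$ is the hexagonal lattice generated by $\Delta(\sqrt3/2,\pm1/2)$.

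\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:aug}]
Take $v=(\Delta/\sqrt3,0)$. The set $\Lambda+v$ contains $v$ and its rotations by $\pm120^\circ$. Since $1<\Delta/\sqrt3<\tau$,
\[
J\le\frac3\pi\int_0^{\pi/3}\ell(\Delta/\sqrt3,\theta)\,d\theta<1 .
\]
Apply Lemma~\ref{lem:shift} with $s_i=c_i+(1-\varepsilon/2)v$, and add these points as sites. Each $s_i$ has $c_i$ as its unique nearest center, so they may instead be added as outliers. In that case they serve themselves at no cost.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:std}]
Take $\Delta=2.89$ and $v=(1,0)$. The set $\Lambda+v$ contains $v$ and $v_\pm=(1-\sqrt3\Delta/2,\ \pm\Delta/2)$. The points $v_\pm$ have norm $t=2.08482$ and polar angles $\pm(\pi-0.76579)$, to five decimals. Serve the arc $|\theta|\le1.66$ of the unit circle from $v$, and the two halves of the remaining arc from $v_+$ and $v_-$. Since $\ell(t,\theta)^2\le(t-1)^2+t\theta^2$,
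\[
\pi J\le4(1-\cos0.83)+K(0.71581)+K(0.76579),\qquad K(\theta)=\int_0^\theta\sqrt{(t-1)^2+tu^2}\,du .
\]
The integral $K$ is elementary, and the three terms are less than $1.3006$, $0.8817$ and $0.9579$. So $\pi J<3.1402<\pi$, and Lemma~\ref{lem:shift} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:high}]
Take $\Lambda=2.2\,\mathbb Ze_1\subset\RR^3$ and $v=e_1$. The set $\Lambda+v$ contains $e_1$ and $-1.2e_1$. Since $U_1$ is uniform on $[-1,1]$,
\[
J\le\frac12\int_{-0.1}^1\sqrt{2-2u}\,du+\frac12\int_{-1}^{-0.1}\sqrt{2.44+2.4u}\,du
=\frac{2.2^{3/2}}6+\frac{2.2^{3/2}-0.008}{7.2}<0.996 .\qedhere
\]
\end{proof}

\begin{remark}
The assumption $m\ge2$ in our recovery theorems is needed. On the line, $\Lambda=\Delta\mathbb Z$ and $v=1$ give $J\le(\Delta-2)/2$. So the objective can fail at every $\Delta<4$.
\end{remark}

\section{Conclusions and future work}

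Over all rotationally symmetric clusters in dimension at least two, the $k$-median LP needs a separation of about $2.9$. In the augmented model its threshold is exactly that of the integer program. In the standard model both thresholds lie in $[2.89,2.90]$.

We have not determined the standard threshold exactly, and we do not know whether the LP and the integer program share it. In the example of Theorem~\ref{thm:aug}, all arcs end at the same distance from their sites, which is why a single value of $a$ gives a sharp certificate. In the example of Theorem~\ref{thm:std} these distances differ slightly. This suggests that closing the gap will need dual variables that depend on the direction of a point within its ball. It would also be interesting to find the threshold in $\RR^3$, which we have placed between $2.2$ and $2\sqrt2$, and the planar threshold for small $k$, since our examples use many clusters.

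\begin{thebibliography}{9}
\bibitem{ABC} P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar and R.~Ward. Relax, no need to round: integrality of clustering formulations. \emph{Proc.\ ITCS}, 191--200, 2015. Theorem numbers refer to arXiv:1408.4045.
\bibitem{DK} A.~De Rosa and A.~Khajavirad. The ratio-cut polytope and K-means clustering. arXiv:2006.15225.
\bibitem{DM} A.~Del Pia and M.~Ma. $k$-median: exact recovery in the extended stochastic ball model. \emph{Mathematical Programming}, 200:357--423, 2023. arXiv:2109.02547.
\bibitem{IMPV} T.~Iguchi, D.~G. Mixon, J.~Peterson and S.~Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
\bibitem{K} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22:77--108, 1934.
\bibitem{LLLSW} X.~Li, Y.~Li, S.~Ling, T.~Strohmer and K.~Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.
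\bibitem{NW} A.~Nellore and R.~Ward. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:g}}\label{app}

Consider the triangle with vertices $0$, $(t,0)$ and $(\cos\theta,\sin\theta)$, and let $\chi$ be its angle at $(t,0)$. Then $\partial\ell/\partial t=\cos\chi$, so
\begin{equation}\label{gprime}
g'(t)=-\int_{\{\theta\in[0,\pi]\,:\,\ell<a\}}\cos\chi\,d\theta .
\end{equation}

\subsection*{Part (i)}
Clearly $g=0$ on $[R,\infty)$. For $1<t<R$ we have $\cos\chi>0$, so $g'<0$. For $0<t<1$, use $\chi$ as the variable of integration. We have $|d\theta/d\chi|=1+t\cos\chi/\sqrt{1-t^2\sin^2\chi}$, and the range of integration is an interval $[\chi_1,\pi]$. Hence
\[
g'(t)\le\sin\chi_1-t\int_{\chi_1}^\pi\cos^2\chi\,d\chi .
\]
If $t\le a-1$, then $\chi_1=0$ and $g'(t)\le-\pi t/2$. This gives $g(0.42)\le\Omega-\pi(0.42)^2/4<\Omega-0.138$.

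If $a-1<t<1$, then $\chi_1$ is the angle opposite the side $1$ in a triangle with sides $1,t,a$. It is acute with $\sin\chi_1\le1/a$, so $\chi_1<\pi/4$. The integral is thus at least $3\pi/8-1/4>0.92$. By the law of cosines,
\[
\frac{\sin^2\chi_1}{t^2}=\frac{-1+2(1+a^2)t^{-2}-(a^2-1)^2t^{-4}}{4a^2}\le\frac1{(a^2-1)^2}<0.86^2 .
\]
So $g'(t)<0$ here as well.

\subsection*{Part (ii)}
Since $\ell(t,\theta)\ge(1+t)\sin(\theta/2)$, for $t\in[3/4,1]$ we have
\[
g(t)\le\int_0^\pi\big(a-(1+t)\sin\tfrac\theta2\big)_+d\theta
=2a\arcsin\frac a{1+t}-2(1+t)+2\sqrt{(1+t)^2-a^2}.
\]
The integral is convex in $t$. Its values at $3/4$ and $1$ are $1.33333$ and $1.14161$, which are below those of $L$.

\subsection*{Derivatives for $1<s<R^2$}
Put $h(s)=-2sG'(s)$, and define $\varphi\in(0,\pi)$ by
\[
c=\cos\varphi=\frac{s-1-a^2}{2a}.
\]
Substitute $u=\theta+\chi$ in \eqref{gprime}. With $s=t^2$ we have $t\cos\chi=\sqrt{s-\sin^2u}$, $\ell=\sqrt{s-\sin^2u}-\cos u$ and $d\theta/du=\ell/\sqrt{s-\sin^2u}$. The condition $\ell<a$ becomes $u<\varphi$. This gives the first formula below. The other two follow from $\varphi'=-1/(2a\sin\varphi)$ and $\sqrt{s-\sin^2\varphi}=a+c$.
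\begin{gather*}
h(s)=\int_0^\varphi\sqrt{s-\sin^2u}\,du-\sin\varphi,\qquad
h'(s)=\frac12\int_0^\varphi\frac{du}{\sqrt{s-\sin^2u}}-\frac1{2\sin\varphi},\\
h''=-\frac{I+B}4,\qquad
I(s)=\int_0^\varphi\frac{du}{(s-\sin^2u)^{3/2}},\qquad
B(s)=\frac{1+ac}{a(a+c)(1-c^2)^{3/2}} .
\end{gather*}
We need three facts about $I$ and $B$.
\begin{itemize}
\item $I$ is positive and decreasing, since $\varphi$ and the integrand both decrease with $s$.
\item $B>-0.25$. Indeed $c>-a/2$, so the numerator exceeds $-0.083$. When the numerator is negative, the denominator exceeds $\frac{a^2}2(1-a^2/4)^{3/2}>0.336$.
\item $B$ is positive and increasing for $s\ge1.8$, where $c>-0.47$. Its logarithmic derivative in $c$ is
\[
\frac{a^2-1}{(1+ac)(a+c)}+\frac{3c}{1-c^2}.
\]
This is positive for $c\ge0$. For $-0.47<c<0$ it is positive because $3|c|(1+ac)(a+c)\le3/4<(a^2-1)(1-c^2)$.
\end{itemize}
With $x=s-\sigma$, define
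\[
W(s)=2sD'(x)=h(\sigma)\Big(1-\frac{x^2}{\sigma^2}\Big)-h(s),\qquad\text{so that}\qquad W''=\frac{I+B}4-8\gamma .
\]
Here $8\gamma=0.3814$. The formulas above give the following values, rounded to the digits shown.
\[
\begin{array}{c|cccccc}
s&h&h'&W&W'&I&B\\\hline
1.8&1.3382&0.4037&0.0028&-0.0019&1.83&0.308\\
2.1&1.4381&0.2697&0.0064&\phantom{-}0.0177&1.16&0.354\\
\sigma&1.5527&0.0524&0&-0.0524&0.496&0.428
\end{array}
\]
We also have $B(4)=0.623$.

The function $G$ is convex on $[\sigma,R^2]$. Indeed $2s^2G''=h-sh'$ is positive at $\sigma$ and has derivative $-sh''>0$.

\subsection*{Part (iii)}
Evaluating $g$ gives the following bounds.
\[
\begin{array}{c|cccccccc}
t&1.9&2.0&2.1&2.15&2.2&2.3&2.4&R\\\hline
g(t)\le&.3109&.2337&.1638&.1320&.1025&.0515&.0139&0\\
Q(t^2)-g(t)\ge&.0048&.0025&.0013&.0012&.0016&.0038&.0067&.0058
\end{array}
\]
Let $s<s'$ be the squares of two consecutive nodes, with margins $\delta,\delta'$ from the last row. In all seven cases $4\sqrt{\delta\delta'}\ge0.0378(s'-s)^2$. By convexity of $G$, at the point $(1-\lambda)s+\lambda s'$ with $0\le\lambda\le1$ we have
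\[
Q-G\ \ge\ (1-\lambda)\delta+\lambda\delta'-0.0378\,\lambda(1-\lambda)(s'-s)^2 .
\]
This is nonnegative, since $(1-\lambda)\delta+\lambda\delta'\ge2\sqrt{\lambda(1-\lambda)\delta\delta'}\ge4\lambda(1-\lambda)\sqrt{\delta\delta'}$. For $s\ge R^2$ we have $G=0\le Q$.

\subsection*{Part (iv)}
Since $D(0)=0$, the claim for $x\le0$ follows once we show $W\ge0$ on $(1,\sigma]$.

On $(1,1.8]$ we have $I+B>1.55$, so $W$ is convex. It is positive there because $W(1.8)>0>W'(1.8)$. On $[1.8,\sigma]$ we have $I+B>0.79$, so $W''>-0.19$. For $s,s_0$ in this interval it follows that
\[
W(s)\ge W(s_0)+W'(s_0)(s-s_0)-0.095(s-s_0)^2 .
\]
Use $s_0=1.8$ on $[1.8,1.94]$, $s_0=2.1$ on $[1.94,2.34]$, and $s_0=\sigma$ on $[2.34,\sigma]$. In each case the right side is concave and is nonnegative at both endpoints.

On $[\sigma,4]$ we have $I+B<1.13$, so $W''<-0.09$. Thus
\[
W\le-0.052x-0.045x^2\le-0.018\,xs .
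\]
Hence $D'(x)\le-0.009x$, and $D(x)\le-0.0045x^2$ for $0\le x\le1.1$. For $x\ge1$, part (iii) gives
\[
D(x)\le Q(\sigma+x)-\Omega/3+\beta x-\gamma x^2\le0.0093-0.0036x-0.0098x^2\le0.0057-0.0098x^2 .
\]
The first of these two bounds on $D$ implies the second for $x\le1$, and the second implies the first for $x\ge1.1$. So both hold for all $x\ge0$.

\subsection*{Part (v)}
For $1\le t\le\tau$, part (iv) gives $g(t)\le\Omega/3-\beta(t^2-\sigma)+\gamma(t^2-\sigma)^2$. At $t=1$ this polynomial is less than $1.162<0.8(R-1)$. Its derivative $-2\beta t(2-t^2/\sigma)$ is convex and is below $-0.89$ at both endpoints. So $g(t)\le0.8(R-t)$ on $[1,\tau]$.

For $\tau\le t_0\le t\le R$ with $t_0<R$, convexity of $G$ gives
\[
g(t)\le g(t_0)\,\frac{R^2-t^2}{R^2-t_0^2}\le\frac{2R\,g(t_0)}{R^2-t_0^2}\,(R-t).
\]
The coefficient is less than $0.75$ for $t_0=\tau$ and less than $0.55$ for $t_0=2$. \qed

\end{document}
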